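# Spike-Driven Multiplication of Fixed-Point Operands with Almost Linearly Many Synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

The training-free Transformer conversion of Wang et al. (2025) multiplies two activations by adding a fixed intensity for each pair of spikes in their spike trains. For $n$-bit operands this takes $n^2$ synapses. We study how far this cost can be lowered as $n$ grows.

For $n$-bit fixed-point operands in $[0,1)$, we construct an exact multiplier with $O(n\,3^{\log^* n})$ synapses and timesteps. Each operand is encoded by one few-spikes neuron, and the intensities are signed numbers of about $2n$ bits.

We also prove lower bounds for arbitrary encoders at error $2^{-n}$. Nonnegative intensities require $\Omega(n^2)$ synapses. Intensities with $w\le n$ nonzero binary digits require $\Omega(n^2/w)$ synapses, which is tight up to a factor $O(3^{\log^* w})$. For a $d$-dimensional attention score with at most $\lambda dn$ synapses, the least worst-case number of synaptic operations is $\Theta(dn/\log\lambda)$, provided that $\lambda$ lies between a fixed iterated logarithm of $n$ and $2^n$.

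## 1 Introduction

Spiking Neural Networks (SNNs) save energy by replacing multiplications with additions that are triggered by spikes. This is easy when one factor is a stored weight. In self-attention both factors depend on the input, so ANN-to-SNN conversion needs a way to multiply two spike trains.

Wang et al. (2025) encode each operand as a train of $T$ spikes, form the outer product of the two trains, and weight it by a precomputed intensity matrix $\mathbf D$. The readout only accumulates, so the computation stays spike-driven. However, its cost is quadratic in the precision, and it is paid for every coordinate of every query–key pair.

Fast multiplication algorithms do not directly remove this cost. The fastest ones round, carry or reduce modulo an integer *after* forming their small products, and an accumulator can do none of these things. The product must be a fixed linear combination of spike coincidences.

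In this paper we keep that readout and allow the encoders and $\mathbf D$ to vary. Throughout, operands are $n$-bit fixed-point numbers in $[0,1)$. Our lower bounds allow error $2^{-n}$, and our constructions are exact. The contributions are:

- **Two obstacles.** With any encoders, nonnegative intensities force $\Omega(n^2)$ synapses, and intensities with $w$ nonzero binary digits force $\Omega(n^2/w)$. Tuning decay rates or pruning a positive $\mathbf D$ therefore cannot give subquadratic size.

- **An almost linear multiplier.** A partial-fraction identity makes Chinese remainder multiplication linearly decodable. It gives $O(n\,3^{\log^* n})$ synapses with signed intensities of about $2n$ bits, against a lower bound of $(n-3)/2$.

- **Single-neuron encoders.** One few-spikes neuron per operand generates the code. Its thresholds decay exponentially, as in the binary identity neuron.

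- **The optimal operation count.** For attention scores in dimension $d$ with at most $\lambda dn$ synapses, the optimal worst-case number of synaptic operations is $\Theta(dn/\log\lambda)$. This holds for $\log^{(h)}n\le\lambda\le2^n$, with constants depending only on $h$.

## 2 Related Work

***Spike-driven arithmetic.*** Few-spikes (FS) neurons were introduced by Stöckl and Maass (2021). Wang et al. (2025) give them exponentially decaying parameters and several bases, and propose the outer-product multiplier studied here. Guo et al. (2026) use spike co-occurrences within one neuron to approximate univariate functions. We know of no earlier lower bounds for spike multipliers with arbitrary encoders. Our encoder stores several integers in one real number, an idea familiar from bit extraction (Bartlett, Maiorov, and Meir 1998; Vardi, Yehudai, and Shamir 2022).

***Multiplication with a linear readout.*** The closest earlier work is by Kahanamoku-Meyer and Yao (2024), who meet the same restriction because quantum phases can only be added. They fold Toom–Cook interpolation into precomputed coefficients and obtain $O(n^{1+\epsilon})$ weighted bit products. Halpenny, Sireesh, and Wallden (2026) also build on Toom–Cook. These works must pay for the encoding gates as well, and we make no claim about quantum gate counts. The polynomial multiplication of Cantor and Kaltofen (1991) also has a linear output stage, and uses $O(n\log n)$ scalar products.

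The $O(n\log n)$ algorithm of Harvey and van der Hoeven (2021) has a nonlinear output stage. So do the explicit Chinese remainder theorem (Bernstein and Sorenson 2007) and residue-based matrix multiplication (Ozaki, Uchino, and Imamura 2025). Over finite fields, Chinese remainder reconstruction is already linear, and recursing on it gives quasi-linear bilinear complexity (Lempel, Seroussi, and Winograd 1983). We follow that recursive pattern. Our new step removes the final modular reduction over the integers.

***Lower-bound techniques.*** Theorem 1 adapts the rank argument for covers with few witnesses (Karchmer et al. 1994). Theorem 3 uses a weighted form of the factorization-norm method (Linial and Shraibman 2009).

## 3 Preliminary & Problem Analysis

### 3.1 Preliminary

We write $\log$ for the binary logarithm and $\log^{(h)}$ for its $h$-fold iterate. The least $h$ with $\log^{(h)}n\le1$ is $\log^*n$. Operands lie in
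$$G_n=\{0,\,2^{-n},\,2\cdot2^{-n},\dots,1-2^{-n}\}.$$

An **FS neuron** starts from $u[0]=x$ and, for $0\le t<T$, follows
$$s[t]=\mathbf 1\big[u[t]\ge V_{th}[t]\big],\qquad u[t+1]=u[t]-r[t]\,s[t].$$

A **spike multiplier** in dimension $d$ consists of a real matrix $\mathbf D$ and two encoders $s,s'$ that map $G_n^d$ to binary vectors. Its output is
$$F(x,y)=\sum_{i,j}\mathbf D_{ij}\,s_i(x)\,s'_j(y)=\sum_{k=1}^m c_k\,a_k(x)\,b_k(y).\tag{1}$$
The second sum runs over the $m$ nonzero entries of $\mathbf D$, which we call **synapses**. Synapse $k$ has intensity $c_k$ and is **active** when $a_k(x)=b_k(y)=1$. A bias counts as a synapse that is always active.

Each active synapse costs one synaptic operation (SOP). Let $S$ be the largest number of SOPs over all inputs. Let $\bar S$ be the mean number for independent uniform $x,y$. Thus $\bar S\le S\le m$.

The multiplier is **accurate** if $|F(x,y)-\langle x,y\rangle|\le2^{-n}$ for all inputs, and **exact** if the error is zero. In our lower bounds the encoders are arbitrary maps, so they may use any number of bases, neurons or timesteps.

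With the binary schedule $V_{th}[t]=r[t]=2^{-t-1}$, the outer-product multiplier has $\mathbf D_{ij}=2^{-i-j-2}$. It is exact, with $T=n$, $m=S=n^2$ and $\bar S=n^2/4$.

### 3.2 Problem Analysis

**Operation Count Analysis.** Sparse codes trade more synapses for fewer operations. The first theorem limits this trade, even if all coordinates of a query or key are encoded jointly.

**Theorem 1 (Universal Bound).** *Let $n\ge22$ and $\lambda\ge1$. Every accurate multiplier in dimension $d$ has $m\ge d(n-3)/2$. If $m\le\lambda dn$, then*
$$S\ge\frac{dn}{4\log(8\lambda)}.$$
*For $d=1$ the same bound holds for $\bar S$.* The proof is in Appendix A.

**Positive Intensities.** Products of decaying exponentials are positive, whatever their decay rates. This alone forces quadratic size.

**Theorem 2 (Positivity Bound).** *Every accurate multiplier with $d=1$ and nonnegative $\mathbf D$ has*
$$m\ge\big(\tfrac12\ln^22-o(1)\big)n^2.$$
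*In particular, $m\ge0.24\,n^2$ for large $n$.* The proof is in Appendix B.

**Low-Precision Intensities.** Allowing signs is not enough. We say that $\mathbf D$ has **$w$ digits** if, for some common gain $\gamma>0$, every $c_k/\gamma$ is a sum of at most $w$ numbers $\pm2^j$ with $j\in\mathbb Z$. Shifts have one digit. Floating-point numbers with $w$-bit significands have $w$ digits.

**Theorem 3 (Precision Bound).** *Let $n\ge8$. Every accurate multiplier in dimension $d$ whose matrix has $w$ digits satisfies*
$$m\;\ge\;\sqrt{m\bar S}\;\ge\;\frac{d\,(n-8)^2}{73\,w}.$$
The proof is in Appendix C.

Two trains of length $T$ give $m\le T^2$, so $T^2\bar S=\Omega(n^4/w^2)$. Hence, for $w=O(1)$ and $T=O(n)$, even the mean operation count of the outer product is optimal up to a constant.

## 4 Method

By Theorems 2 and 3, an almost linear multiplier needs signed intensities with many digits. We obtain them from partial fractions, and then show that one neuron can generate the matching spike code.

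### 4.1 Partial-Fraction Encoding

For an integer $\xi$ with binary digits $\xi_t$, a **bit form** of $\xi$ is a sum $\sum_t\kappa_t\xi_t$ with fixed nonnegative integer coefficients. A product of integers in $[0,2^{n_1})$ and $[0,2^{n_2})$, where $n_1,n_2\ge1$, has **size** $n_1+n_2$.

**Lemma 1 (Splitting).** *There is a constant $\nu_*$ such that the following holds. Let $\xi\eta$ be a product of size $\nu\ge\nu_*$, and put $\ell=\lceil\log\nu\rceil$ and $\nu'=3\ell(\ell+1)$. Then, identically in $\xi$ and $\eta$,*
$$\xi\eta=\sum_{i=1}^R C_i\,X_i(\xi)\,Y_i(\eta),\qquad R\,\nu'\le3\nu\,(1+2/\ell).$$
*Here $X_i$ and $Y_i$ are bit forms, each product $X_iY_i$ has size $\nu'$, and the $C_i$ are fixed integers with $|C_i|\le2^{\nu+2\ell^2}$.*

*Proof.* Write $\nu=n_1+n_2$. For large $\nu$, the prime number theorem gives more than $\nu$ primes between $2^{\ell^2-1}$ and $2^{\ell^2}$. Choose distinct such primes $p_1,\dots,p_I$, stopping as soon as their product $P$ reaches $2^{n_1}$. Choose further primes $q_1,\dots,q_J$ in the same way until their product $Q$ reaches $2^{n_2}$. Then $I,J\le\nu$, and
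$$I+J\le\frac{\nu}{\ell^2-1}+2,\qquad PQ\le2^{\nu+2\ell^2}.$$

For $0\le t<n_1$, the Chinese remainder theorem gives integers $0\le\kappa_{it}<p_i$ and an integer $\kappa_{0t}$ with
$$\frac{2^t}{P}=\sum_{i=1}^I\frac{\kappa_{it}}{p_i}-\kappa_{0t}.$$
The left side lies in $(0,1)$, so $\kappa_{0t}$ is the integer part of the sum. Hence $0\le\kappa_{0t}<I$ and $\kappa_{0t}\le\sum_{i\ge1}\kappa_{it}$. Put $x_i=\sum_t\kappa_{it}\xi_t$ for $0\le i\le I$, and define $y_0,\dots,y_J$ from $\eta$ in the same way. Then
$$\frac\xi P=\sum_{i=1}^I\frac{x_i}{p_i}-x_0,\qquad\frac\eta Q=\sum_{j=1}^J\frac{y_j}{q_j}-y_0.$$

Multiplying these expansions gives $IJ$ cross terms, which we now merge. Let $\alpha_{ij}\in[1,p_i)$ be the inverse of $q_j$ modulo $p_i$, and let $\beta_{ij}=(\alpha_{ij}q_j-1)/p_i\in[0,q_j)$. Then
$$\frac1{p_iq_j}=\frac{\alpha_{ij}}{p_i}-\frac{\beta_{ij}}{q_j}.$$
Collecting terms by denominator gives
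$$\frac{\xi\eta}{PQ}=\sum_{i=1}^I\frac{x_i\,\hat y_i}{p_i}-\sum_{j=1}^J\frac{\hat x_j\,y_j}{q_j}+x_0y_0,\tag{2}$$
where
$$\hat y_i=\sum_{j=1}^J\alpha_{ij}y_j-y_0,\qquad\hat x_j=\sum_{i=1}^I\beta_{ij}x_i+x_0.$$

Each $\hat x_j$ is a bit form of $\xi$. Each $\hat y_i$ is a bit form of $\eta$, because $\alpha_{ij}\ge1$ and $y_0\le\sum_{j\ge1}y_j$ holds coefficient by coefficient.

All $x_i$ and $y_j$, including $x_0$ and $y_0$, are less than $\nu2^{\ell^2}\le2^{\ell^2+\ell}$. Also $\hat x_j\le2^{\ell^2}\sum_{i\ge1}x_i<2^{2\ell^2+2\ell}$, and likewise $\hat y_i<2^{2\ell^2+2\ell}$. So every product in (2) has size $\nu'$, after padding $x_0y_0$ with leading zeros.

Multiply (2) by $PQ$. The coefficients become integers of absolute value at most $PQ$. There are $R=I+J+1$ terms, and for large $\nu$,
$$R\nu'\le\frac{3\nu\ell}{\ell-1}+9\ell(\ell+1)\le3\nu(1+2/\ell).\qquad\square$$

Equation (2) is an equality of rational numbers, so no modular reduction is needed afterwards.

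### 4.2 Single-Neuron Realization

A **register program** is a list of integer-valued functions $z_1,\dots,z_K$ of $x\in G_n$, with $0\le z_j<2^{B_j}$. Each register has one of two types:

- A *binary* register takes $B_j$ timesteps and emits its digits, most significant first.
- A *one-hot* register takes $2^{B_j}-1$ timesteps and emits $\mathbf 1[z_j=v]$ for $v=2^{B_j}-1,\dots,1$.

The first register is binary, with $z_1=2^nx$ and $B_1=n$. Every later register is a fixed nonnegative integer combination of the digits of earlier binary registers.

**Lemma 2 (Realization).** *One FS neuron with input $x\in G_n$ emits the spike train of any given register program. Its thresholds and resets are multiples of $2^{-B}$ in $(0,1)$, where $B=\sum_jB_j$. If all registers are binary, then $V_{th}[t]=2^{-t-1}$.*

*Proof.* Give the timesteps of register $j$ the test values $v_t=2^{B_j-1},\dots,2,1$ in the binary case, and $v_t=2^{B_j}-1,\dots,2,1$ in the one-hot case. Subtracting $v_t$ from the remaining value whenever possible produces the required spikes and leaves zero.

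Let $\sigma_j=2^{-(B_1+\dots+B_j)}$. Let $\kappa_{it}$ be the coefficient of spike $t$ in register $i$, taken to be zero if that spike never occurs. For a timestep $t$ of register $j$, set
$$V_{th}[t]=\sigma_jv_t,\qquad r[t]=\sigma_jv_t-\sum_{i>j}\sigma_i\kappa_{it}.$$
We show by induction on $t$ that all earlier spikes are correct and that
$$u[t]=\sigma_j\rho+\sum_{i>j}\sigma_i\zeta_i,\qquad\zeta_i=\sum_{t'<t}\kappa_{it'}s[t'],\tag{3}$$
where $\rho$ is the part of $z_j$ not yet subtracted.

At $t=0$, (3) says $x=\sigma_1z_1$. In general $0\le\zeta_i\le z_i\le2^{B_i}-1$, and
$$\sum_{i>j}\sigma_i(2^{B_i}-1)=\sigma_j-\sigma_K<\sigma_j.\tag{4}$$
Since $\rho$ and $v_t$ are integers, the neuron fires exactly when $\rho\ge v_t$. The reset then preserves (3). When register $j$ ends, $\rho=0$ and $\zeta_{j+1}=z_{j+1}$, so the induction continues into the next register.

Finally, $\kappa_{it}\le2^{B_i}-1$, so (4) gives $r[t]>0$. The other claims follow from the formulas for $V_{th}$ and $r$. $\square$

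The neuron uses the digits below $2^{-n}$ as working memory, so analog inputs must first be rounded to $G_n$.

### 4.3 Multiplication Framework

We apply Lemma 1 recursively, and then apply Lemma 2 to each operand.

**Theorem 4 (Multiplier Bounds).** *For $d=1$ there are exact multipliers with the following costs.*

*(a) For all $n\ge2$: $\;m,T=O(n\,3^{\log^*n})$.*

*(b) For fixed $h\ge1$ and large $n$: $\;T=O_h(n)$ and $m\le n\log^{(h)}n$.*

*(c) For fixed $h\ge1$, large $n$ and $\log^{(h)}n\le\lambda\le2^n$: $\;m,T\le\lambda n$ and $S=O_h(n/\log\lambda)$.*

*In each case both encoders are single FS neurons, and the entries of $4^n\mathbf D$ are signed integers with at most $2n+O(\log^2n)$ bits. In (a) and (b), $V_{th}[t]=2^{-t-1}$ and the membrane potential has $T$ bits. In (c) it has $O_h(n)$ bits.* The proof is in Appendix D.

Using one such multiplier per coordinate gives the following bounds for attention scores.

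**Theorem 5 (Attention Bounds).** *Let $d\ge1$.*

*(a) Fix $h\ge1$, let $n$ be large, and let $\log^{(h)}n\le\lambda\le2^n$. Among accurate multipliers with $m\le\lambda dn$,*
$$\min S=\Theta_h\!\left(\frac{dn}{\log\lambda}\right).$$
*For $d=1$ the same holds for $\min\bar S$.*

*(b) Let $n\ge9$ and $1\le w\le n$. Among accurate multipliers whose matrix has $w$ digits,*
$$\Omega\!\left(\frac{dn^2}{w}\right)\le\min m\le O\!\left(\frac{dn^2}{w}\,3^{\log^*w}\right).$$

*Both upper bounds are attained by exact multipliers with one FS neuron per operand coordinate.* The proof is in Appendix E.

## 5 Energy Estimation

Table 1 compares the cost of one exact product.

| Method | Timesteps | Synapses | Worst-case SOPs |
|---|---|---|---|
| Binary outer product | $n$ | $n^2$ | $n^2$ |
| Toom–Cook with precomputed coefficients | – | $O(n^{1+\epsilon})$ | $O(n^{1+\epsilon})$ |
| Theorem 4(a) | $O(n3^{\log^*n})$ | $O(n3^{\log^*n})$ | $O(n3^{\log^*n})$ |
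| Theorem 4(b) | $O_h(n)$ | $\le n\log^{(h)}n$ | $\le n\log^{(h)}n$ |
| Theorem 4(c), $\lambda=n$ | $\le n^2$ | $\le n^2$ | $\Theta(n/\log n)$ |

*Table 1: Asymptotic cost for $n$-bit operands.*

As in Wang et al. (2025), we charge one accumulation per SOP and nothing for idle synapses. For $L$ tokens with uniform entries, the binary outer product computes $QK^\top$ with $L^2dn^2/4$ SOPs on average. Theorem 4(a) needs $O(L^2dn\,3^{\log^*n})$. The encoders add only $2LdT$ membrane updates, because each query and key is encoded once. Our intensities have asymptotically the same length as the exact product, $2n$ bits.

These gains are asymptotic. The constant $\nu_*$ is large, and we claim no saving at the $T=16$ used in practice. The saving is also in accumulations rather than bit operations: Theorem 3 shows that $wm$ always remains quadratic.

## 6 Conclusion

For $n$-bit operands and error $2^{-n}$, the outer product has the optimal order of size among spike multipliers with nonnegative or constant-precision intensities. With signed, full-precision intensities, two FS neurons and $O(n\,3^{\log^*n})$ synapses multiply exactly. Once the synapse budget per bit exceeds a fixed iterated logarithm, the worst-case operation count of an attention score is determined up to a constant. Whether $O(n)$ synapses suffice remains open.

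## Appendix A: Proof of Theorem 1

Write $e(z)=\exp(2\pi\mathrm iz)$, and let $Z(x,y)$ be the set of active synapses. Note that $Z$ determines $F$.

**Worst case.** Put $v=\lfloor n/2\rfloor-1\ge(n-3)/2$, and restrict $x,y$ to $G_v^d$. There $4^v\langle x,y\rangle$ is an integer within $1/4$ of $4^vF(x,y)$. Hence $Z$ determines
$$\Phi(x,y)=e(2^v\langle x,y\rangle).$$
The matrix $\Phi$ is the character table of $(\mathbb Z/2^v)^d$, so it has rank $2^{dv}$.

Write $\Phi=g(Z)$, and extend $g$ arbitrarily to all sets of synapses. Möbius inversion gives coefficients $\hat g(I)$ with $g(Z)=\sum_{I\subseteq Z}\hat g(I)$. Since $|Z|\le S$,
$$\Phi(x,y)=\sum_{|I|\le S}\hat g(I)\prod_{k\in I}a_k(x)\prod_{k\in I}b_k(y).$$
Each term has rank at most one. So for $0<t\le1$,
$$2^{dv}\le\sum_{i\le S}\binom mi\le t^{-S}(1+t)^m.$$
Taking logarithms gives
$$d(n-3)/2\le S\log(1/t)+m\log(1+t).\tag{5}$$

The choice $t=1$ gives the bound on $m$. If $m\le\lambda dn$, choose $t=1/(8\lambda)$. Then $m\log(1+t)\le0.181\,dn$, and $(n-3)/2-0.181\,n\ge n/4$ for $n\ge22$. This gives the bound on $S$.

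**Mean for $d=1$.** Let $x,y$ be independent and uniform on $G_n$. For fixed $y\ge1/2$, the set $Z$ confines $x$ to an interval of length $4\cdot2^{-n}$, hence to at most five values. The Shannon entropy of $Z$ therefore satisfies
$$H(Z)\ge H(Z\mid y)\ge(n-\log5)/2\ge(n-3)/2.$$
Gibbs' inequality, applied with the distribution $t^{|Z|}(1+t)^{-m}$, gives
$$H(Z)\le\bar S\log(1/t)+m\log(1+t).$$
So (5) holds with $\bar S$ in place of $S$. $\square$

## Appendix B: Proof of Theorem 2

Let $n$ be large. Put $N=2^n$, $\xi=Nx$, $\eta=Ny$ and $\tilde F=N^2F$, so that $|\tilde F-\xi\eta|\le N$. Define a set of inputs and a weight on it by
$$\Lambda=\{(\xi,\eta):1\le\xi,\eta<N,\ \xi\eta\ge n^2N\},\qquad\omega(\xi,\eta)=\frac1{\xi(\xi+1)\,\eta(\eta+1)}.$$
For real $z>0$ we have $\sum_{\eta\ge z}\frac1{\eta(\eta+1)}\le\frac1z$. Hence
$$\omega(\Lambda)\le\sum_{\xi=1}^{N-1}\frac1{(\xi+1)\,n^2N}\le\frac1{nN}.$$

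Consider a synapse $k$ that is active somewhere in $\Lambda$. Let $\xi_0$ and $\eta_0$ be the least positive integer operands with $a_k=1$ and $b_k=1$, respectively. The synapse is active at $(\xi_0,\eta_0)$, so nonnegativity of $\mathbf D$ gives $N^2c_k\le\xi_0\eta_0+N$. Its active set in $\Lambda$ has weight at most $\min\{1/(\xi_0\eta_0),\,1/(nN)\}$. It therefore contributes at most $1+1/n$ to $\sum_\Lambda\omega\tilde F$. Summing over synapses,
$$m\Big(1+\frac1n\Big)\ge\sum_\Lambda\omega\tilde F\ge\sum_\Lambda\frac1{(\xi+1)(\eta+1)}-\frac1n.$$

Now take real $0<u,v\le N$ with $uv\ge4n^2N$. Then $u,v\ge4$, so $\lfloor u\rfloor-1\ge u/2$ and $\lfloor v\rfloor-1\ge v/2$. Hence $(\lfloor u\rfloor-1,\lfloor v\rfloor-1)\in\Lambda$. The last sum is thus at least the integral of $1/(uv)$ over this region, which equals
$$\frac12\ln^2\frac N{4n^2}=\frac{\ln^22}2\,n^2-O(n\log n).\qquad\square$$

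## Appendix C: Proof of Theorem 3

We test the multiplier at about $n$ frequencies. A typical frequency needs a total contribution of order $dn$ from the synapses, while one binary digit of one intensity contributes $O(1)$ over all frequencies.

Discard synapses that are never active. Let $\mu_k=\mathbb E\,a_k$ and $\mu'_k=\mathbb E\,b_k$, so that $\bar S=\sum_k\mu_k\mu'_k$. After moving a power of two into the digits, we may assume $\gamma\in(1/2,1]$. Put $N=2^n$. Fix an integer $j$ with $4\le j\le n-4$, and set $\theta=2^j/\gamma$. Then $2^j\le\theta\le N/8$.

**Step 1: a norm bound.** We use the large sieve (Montgomery and Vaughan 1973): if the points $\phi_r$ are $\delta$-separated modulo 1, then all complex $f_\xi$ satisfy
$$\sum_r\Big|\sum_{\xi=0}^{N-1}f_\xi\,e(\xi\phi_r)\Big|^2\le(N+1/\delta)\sum_\xi|f_\xi|^2.$$
The points $-\theta y/N$ with $y\in G_n$ are $\theta/N^2$-separated. So the matrix $(e(-\theta xy))_{x,y\in G_n}$ has squared operator norm at most $N+N^2/\theta\le N^22^{-(j-1)}$.

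Take the $d$-th tensor power and apply Cauchy–Schwarz. For any finite families of functions $f_I,g_I$ on $G_n^d$, this gives
$$\Big|\mathbb E\,e(-\theta\langle x,y\rangle)\sum_If_I(x)g_I(y)\Big|\le2^{-d(j-1)/2}\Big(\mathbb E\sum_I|f_I|^2\Big)^{1/2}\Big(\mathbb E\sum_I|g_I|^2\Big)^{1/2}.\tag{6}$$

**Step 2: a factorization.** Put
$$z_k=e(\theta c_k)-1,\qquad W_j=\sum_k|z_k|\sqrt{\mu_k\mu'_k}.$$
Factor $z_k=z'_kz''_k$ with $|z'_k|^2=|z_k|\sqrt{\mu'_k/\mu_k}$ and $|z''_k|^2=|z_k|\sqrt{\mu_k/\mu'_k}$. By (1),
$$e(\theta F)=\prod_k(1+z_ka_kb_k)=\sum_If_I(x)g_I(y),$$
where $I$ runs over sets of synapses, $f_I=\prod_{k\in I}z'_ka_k$ and $g_I=\prod_{k\in I}z''_kb_k$. Moreover,
$$\sum_I|f_I(x)|^2=\prod_k\big(1+|z'_k|^2a_k(x)\big)\le\exp\Big(\sum_k|z'_k|^2a_k(x)\Big).$$
The exponent has mean $W_j$. By Markov's inequality, $\sum_I|f_I|^2\le\exp(2W_j)$ on a set $A$ of probability at least $1/2$. The same holds for the $g_I$ on a set $A'$ of probability at least $1/2$.

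**Step 3: one frequency.** Accuracy gives $\theta\,|F-\langle x,y\rangle|\le1/8$. So $e(\theta F-\theta\langle x,y\rangle)$ has real part at least $1/\sqrt2$ everywhere. Applying (6) to $f_I\mathbf 1_A$ and $g_I\mathbf 1_{A'}$ yields
$$\frac{\Pr(A)\Pr(A')}{\sqrt2}\le2^{-d(j-1)/2}\exp(2W_j)\sqrt{\Pr(A)\Pr(A')}.$$
Hence
$$W_j\ge\frac{\ln2}4\big(d(j-1)-3\big)\ge\frac{\ln2}4\,d\,(j-4).\tag{7}$$

**Step 4: all frequencies.** For a single digit $\pm2^i$, we have $e(\pm2^{i+j})=1$ whenever $i+j\ge0$. Therefore
$$\sum_j|e(\pm2^{i+j})-1|\le2\pi\sum_{l\ge1}2^{-l}=2\pi.$$
The function $z\mapsto|e(z)-1|$ is subadditive, so $\sum_j|e(2^jc_k/\gamma)-1|\le2\pi w$ for each $k$. Summing (7) over $4\le j\le n-4$ and applying Cauchy–Schwarz gives
$$\frac{\ln2}8\,d\,(n-8)^2\le\sum_jW_j\le2\pi w\sum_k\sqrt{\mu_k\mu'_k}\le2\pi w\sqrt{m\bar S}.$$
The theorem follows from $16\pi/\ln2<73$ and $\bar S\le m$. $\square$

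## Appendix D: Proof of Theorem 4

**The recursion.** Enlarge $\nu_*$ so that, in Lemma 1, $\nu\ge\nu_*$ implies
$$\nu'\le\nu/2,\qquad\lceil\log\nu'\rceil\le\ell/2,\qquad\nu'\le(\tfrac13\log\nu)^3.\tag{8}$$
Level 0 consists of the product $\xi\eta$ with $\xi=2^nx$ and $\eta=2^ny$. It has size $\nu_0=2n$. While $\nu_i\ge\nu_*$, form level $i+1$ by applying Lemma 1 to every product of level $i$. The new products have size $\nu_{i+1}=3\ell_i(\ell_i+1)$, where $\ell_i=\lceil\log\nu_i\rceil$.

Let $M_i$ be the total size of the products at level $i$. Lemma 1 gives $M_{i+1}\le3(1+2/\ell_i)M_i$. By (8), the $\ell_i$ at least halve at each level, so $\sum_i1/\ell_i\le2$. Together with induction from $\nu_0\le n^3$ using the last inequality in (8), this gives
$$M_i=O(3^in),\qquad\nu_i\le(\log^{(i)}n)^3.\tag{9}$$
Thus the recursion ends by level $\log^*n$. Any fixed level exists once $n$ is large, since $\nu_i\to\infty$ for fixed $i$.

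Suppose we stop at level $\tau$. Then $\xi\eta$ is an integer combination of the products at that level. The left factors at levels $0,\dots,\tau$ form a binary register program, because each is a bit form of its parent's left factor. The same holds for the right factors. Each program has total length at most $\sum_{i\le\tau}M_i=O(3^\tau n)$.

Lemma 2 realizes each program by one FS neuron. The membrane potential ends at zero, so the shorter train can be padded with silent timesteps.

Let $C$ be the coefficient of a product at level $\tau$. Since $2\ell_i^2\le\nu_{i+1}$ and the $\nu_i$ at least halve,
$$\log\big(|C|\,2^{\nu_\tau}\big)\le\sum_{i\le\tau}\nu_i+\sum_{i<\tau}2\ell_i^2=2n+O(\log^2n).\tag{10}$$

**Parts (a) and (b).** Expand each product at level $\tau$ into products of binary digits, and use one synapse for each. This gives an exact multiplier with
$$T=O(3^\tau n),\qquad m\le M_\tau\nu_\tau.$$
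The entries of $4^n\mathbf D$ are bounded by (10).

For (a), take the last level, where $\nu_\tau<\nu_*$ and $\tau\le\log^*n$.

For (b), take $\tau=h+1$. Then (9) gives $m=O_h\big(n(\log^{(h+1)}n)^3\big)$, which is at most $n\log^{(h)}n$ for large $n$.

**Part (c).** Take $\tau=h+2$ and $g=\lfloor\log\lambda\rfloor$. For large $n$,
$$\nu_\tau\le(\log^{(h+2)}n)^3\le\log^{(h+1)}n-1\le g\le n.$$
Divide the products at level $\tau$ into groups of $\lfloor g/\nu_\tau\rfloor$, with the last group possibly smaller. The number of groups is
$$\Gamma\le2M_\tau/g+1=O_h(n/g).$$

For each group, append to the left program a one-hot register that holds the concatenated digits of the group's left factors. Do the same on the right. These two registers have total length at most $g$, and together they determine the group's contribution to $\xi\eta$. That contribution is zero if either register is zero.

For each pair of nonzero register values, set the corresponding entry of $\mathbf D$ to $4^{-n}$ times the contribution. Set all other entries to zero. The multiplier is exact, and at most one synapse per group is active. Hence
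$$S\le\Gamma=O_h(n/\log\lambda),\qquad m\le\Gamma2^g\le\Gamma\lambda,\qquad T\le O_h(n)+\Gamma\lambda.$$
Since $\lambda\ge\log^{(h)}n\to\infty$, both $m$ and $T$ are at most $\lambda n$ for large $n$.

The new registers add at most $M_\tau=O_h(n)$ bits to the membrane potential. Each entry of $4^n\mathbf D$ is a sum of at most $n$ terms bounded by (10), so it has at most $2n+O(\log^2n)$ bits. $\square$

## Appendix E: Proof of Theorem 5

The lower bounds are Theorems 1 and 3. For the upper bounds it suffices to treat $d=1$, since $d$ copies feeding one accumulator multiply $m$ and $S$ by at most $d$. Part (a) then follows from Theorem 4(c).

For (b), choose a constant $C_0\ge1$ such that, for $v$-bit operands with $v\ge2$, the entries of $4^v\mathbf D$ in Theorem 4(a) have at most $C_0v$ bits. If $w<2C_0$, use the binary outer product, which has one digit and $n^2$ synapses.

Otherwise put $v=\lfloor w/C_0\rfloor$, and cut each operand into $\lceil n/v\rceil$ blocks of $v$ bits. Each block is a bit form of its operand. By Lemma 2, one neuron can therefore run the left program of Theorem 4(a) on every block of $x$. A second neuron runs the right program on every block of $y$.

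Connect each pair of blocks by a copy of the $v$-bit intensity matrix, scaled by the appropriate power of two. The resulting multiplier is exact, its matrix has $w$ digits, and
$$m=\lceil n/v\rceil^2\cdot O\big(v\,3^{\log^*v}\big)=O\!\left(\frac{n^2}{w}\,3^{\log^*w}\right).\qquad\square$$
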